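# A Short Proof of Finkelstein's Iteration Estimate for the All-Integer Gomory Algorithm

Claude

*Autonomous unpublished manuscript*

**1.** Gomory's all-integer cutting-plane algorithm ⁽¹⁾ can run for a very long time on a solvable problem with few variables and small coefficients. Finkelstein ⁽²⁾ proved a lower estimate for the worst-case number of iterations that is exponential in the number of variables and holds for every rule of choosing the source row. His argument adjoins a variable to an infeasible problem and follows the resulting computation through eleven lemmas. I know of no other proof of this estimate. Later work on iteration estimates in integer programming is surveyed in ⁽³⁾, and recent hard examples for fractional Gomory cuts are given in ⁽⁴⁾.

This note proves a stronger estimate (Theorem 1) from two short lemmas. We construct a solvable problem in which every feasible point has a coordinate at least $q^r$, whereas the algorithm starts at the origin and has no coordinate above $t$ after $t$ iterations. We also show that on this problem the algorithm always terminates, and that our count is exact to within a factor $r+1$ (Theorem 2).

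**2.** The setting is that of ⁽²⁾. A problem is given by an integer simplex tableau $T_0$:

$$x_i=x_{i0}+\sum_j x_{ij}(-s_j),\qquad i=0,1,\dots,n,$$

where the $s_j$ are the nonbasic variables. One maximizes $x_0$ subject to $x_1,\dots,x_n$ being nonnegative integers. The initial nonbasic variables are among $x_1,\dots,x_n$. The tableau must be *$l$-normal*: the column of each nonbasic variable is lexicographically positive. A feasible integer point is called a *plan*.

The algorithm stops with a plan when $x_{i0}\ge0$ for $i=1,\dots,n$. Otherwise it selects a source row $k\in\{1,\dots,n\}$ with $x_{k0}<0$. If no coefficient $x_{kj}$ of this row is negative, it reports that there is no plan. If some are negative, it takes the lexicographically least column $p$ with $x_{kp}<0$ and forms the cut

$$s'=\lfloor x_{k0}/\lambda\rfloor+\sum_j\lfloor x_{kj}/\lambda\rfloor(-s_j)\ge0. \tag{1}$$

The number $\lambda>0$ is chosen so that $l$-normality will be preserved and

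$$\lfloor x_{kp}/\lambda\rfloor=-1. \tag{2}$$

The iteration ends by using (1) to eliminate $s_p$ from the tableau, so that $s'$ takes its place as a nonbasic variable.

As in ⁽²⁾, this procedure with an arbitrary rule for selecting $k$ is called a *$G_3$-algorithm*. We fix any such algorithm. The only property of $\lambda$ that we shall use is (2).

**3.** Let $I(T_0)$ be the number of iterations performed from $T_0$. Let $K'(r+1,q)$ be the class of solvable problems whose tableau is integer and $l$-normal, has $r+1$ nonbasic variables, and has $q$ as the largest absolute value of an entry. Put

$$I'(r+1,q)=\sup\{I(T_0)\mid T_0\in K'(r+1,q)\}.$$

**Theorem 1 (main).** *For every $G_3$-algorithm and all integers $q\ge2$, $r\ge1$,*

$$I'(r+1,q)\ge q^r. \tag{3}$$

The main theorem of ⁽²⁾ (Theorem 2 there) states that, for $q\ge2$ and $r\ge3$,

$$I'(r+1,q)\ge\frac{q^{r-2}+(r-2)}{r}+1. \tag{4}$$

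In that range the right side of (4) is less than $q^{r-2}+2\le 2q^{r-2}<q^r$. Hence (3) implies (4).

**4.** To prove Theorem 1 we use the following problem. Its initial nonbasic variables are $z=(z_1,\dots,z_{r+1})$, and $z_0$ stands for the constant $0$. Define

$$
\begin{aligned}
f_i(z)&=\frac{z_{i-1}+(q-1)z_r}{q},\qquad 1\le i\le r-1,\\
f_r(z)&=1+\frac{z_{r-1}+(q-1)z_{r+1}}{q},\\
f_{r+1}(z)&=1+\frac{z_{r-1}+(q-1)z_r}{q}.
\end{aligned}
$$

Each $f_i$ is a weighted mean of two of $z_0,\dots,z_{r+1}$, plus $0$ or $1$. Therefore

$$f_i(z)\le1+\max_j z_j\qquad\text{for } z\ge0. \tag{5}$$

**Problem $T_0$.**

$$
\begin{aligned}
x_0&=-z_1-\dots-z_{r+1}\to\max,\\
x_i&=q\,\bigl(z_i-f_i(z)\bigr),\qquad x_{r+1+i}=z_i,\qquad i=1,\dots,r+1,\\
x_i&\ge0\ \text{ integer},\qquad i=1,\dots,2r+2.
\end{aligned}
$$

Thus the plans are the integer vectors $z\ge0$ with $z_i\ge f_i(z)$ for all $i$. For $r=3$ the tableau is as follows.

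| | $1$ | $-z_1$ | $-z_2$ | $-z_3$ | $-z_4$ |
|---|---|---|---|---|---|
| $x_0$ | $0$ | $1$ | $1$ | $1$ | $1$ |
| $x_1$ | $0$ | $-q$ | $0$ | $q-1$ | $0$ |
| $x_2$ | $0$ | $1$ | $-q$ | $q-1$ | $0$ |
| $x_3$ | $-q$ | $0$ | $1$ | $-q$ | $q-1$ |
| $x_4$ | $-q$ | $0$ | $1$ | $q-1$ | $-q$ |
| $x_5$ | $0$ | $-1$ | $0$ | $0$ | $0$ |
| $x_6$ | $0$ | $0$ | $-1$ | $0$ | $0$ |
| $x_7$ | $0$ | $0$ | $0$ | $-1$ | $0$ |
| $x_8$ | $0$ | $0$ | $0$ | $0$ | $-1$ |

For every $r\ge1$ the tableau is integer, and the largest absolute value of an entry is $q$. It is $l$-normal because each nonbasic column begins with $1$. The two variables in $f_i$ differ from each other and from $z_i$, so

$$x_{ii}=-q,\qquad 0\le x_{ij}\le q-1\qquad(1\le i,j\le r+1,\ j\ne i). \tag{6}$$

**5.** The first lemma concerns only the problem, and the second describes the computation.

**Lemma 1.** *Problem $T_0$ is solvable, and each of its plans has $z_r\ge q^r$.*

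*Proof.* Put

$$h_i=q^r-q^{r-i}\quad(0\le i\le r-1),\qquad h_r=h_{r+1}=q^r.$$

Then $h_0=0$, and substitution gives $f_i(h)=h_i$ for $i=1,\dots,r+1$. So $h$ is a plan. Only finitely many plans have coordinate sum at most that of $h$, so the optimum is attained.

Now let $z$ be any plan, and put $m=\min(z_r,z_{r+1})$. Choose $i\in\{r,r+1\}$ with $z_i=m$. The constraint $z_i\ge f_i(z)$ gives $qm\ge q+z_{r-1}+(q-1)m$, that is,

$$m-z_{r-1}\ge q.$$

For $1\le i\le r-1$, the constraint $z_i\ge f_i(z)$ gives $qz_i\ge z_{i-1}+(q-1)m$, that is,

$$m-z_{i-1}\ge q\,(m-z_i).$$

Combining these inequalities, we get $z_r\ge m=m-z_0\ge q^r$. ∎

**Lemma 2.** *The tableau reached after $t$ iterations is obtained from $T_0$ by a substitution $z=w+s$, where $s$ is the vector of current nonbasic variables and $w$ is an integer vector with $0\le w_j\le t$ for all $j$.*

*Proof.* For $t=0$ take $w=0$. Suppose that the statement holds for $t$ and that another iteration is performed. The substitution changes only the constant column, which now lists the values of the $x_i$ at $z=w$. In particular, (6) still holds. The last $r+1$ constants are the numbers $w_j\ge0$, so the source row has $k\le r+1$ and

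$$x_{k0}=q\,\bigl(w_k-f_k(w)\bigr)<0.$$

By (6), the only negative coefficient in this row is $x_{kk}=-q$. Hence $p=k$, and (2) forces $\lambda\ge q$. The other coefficients of the row lie in $[0,\lambda)$, so the cut (1) is

$$s'=s_k-d,\qquad d=\Bigl\lceil\frac q\lambda\bigl(f_k(w)-w_k\bigr)\Bigr\rceil.$$

The iteration substitutes $s_k=d+s'$, which just replaces $w_k$ by $w_k+d$. Since $0<q/\lambda\le1$ and $w_k$ is an integer smaller than $f_k(w)$, we have

$$w_k<w_k+d\le\lceil f_k(w)\rceil. \tag{7}$$

By (5), the right side is at most $t+1$. ∎

*Proof of Theorem 1.* By §4 and Lemma 1, $T_0\in K'(r+1,q)$. Since the problem is solvable, the algorithm can stop only with a plan. If it stops after $t$ iterations, this plan is the vector $w$ of Lemma 2. The two lemmas then give $t\ge w_r\ge q^r$. ∎

**6.** For $r=q=10$, problem $T_0$ has 11 nonbasic variables and takes at least $10^{10}$ iterations under every $G_3$-algorithm. The estimate in ⁽²⁾ for the same parameters is $10^7+2$.

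**7.** Inequality (7) also bounds the number of iterations from above.

**Theorem 2.** *Let $q\ge2$ and $r\ge1$. Every $G_3$-algorithm solves problem $T_0$ of §4, with*

$$q^r\le I(T_0)\le(r+1)\,q^r,$$

*and the final tableau contains the entry $q^r$.*

*Proof.* Initially $w=0\le h$. Each $f_k$ is nondecreasing in every variable, so $w\le h$ implies $\lceil f_k(w)\rceil\le f_k(h)=h_k$. By (7), the inequality $w\le h$ therefore persists, and each iteration increases $\sum_j w_j$ by at least $1$. So the algorithm stops after at most $\sum_j h_j\le(r+1)q^r$ iterations. The lower bound was proved in §5. At the end, the constant in the row of $z_r$ is $w_r$, and $q^r\le w_r\le h_r=q^r$. ∎

The large entry here comes from the size of the optimal plan. The example in ⁽²⁾ has the additional feature that large entries arise although its optimal plan is a 0–1 vector. That feature is not part of the statement (4), and our example does not share it.

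**8.** Several ingredients of the proof are borrowed. Rows with one coefficient $-q$ and the others in $\{0,1,q-1\}$, whose cuts leave the columns unchanged, already appear in Finkelstein's example ⁽²⁾. The link between the all-integer algorithm and the repeated raising of lower bounds on variables goes back to Glover's bound escalation method (see ⁽⁵⁾). It is well known that such bound propagation can be slow ⁽⁶⁾.

The functions $f_i$ come from the classical Markov chain that waits for $r$ consecutive successes of probability $1/q$ (⁽⁷⁾, Ch. XIII). The number $q^r$ is its expected number of attempts. Chains of this kind are standard examples of slow value iteration ⁽⁸⁾. Here the starting state is split into two copies, $r$ and $r+1$, so that no state leads to itself and (6) holds. Gomory's algorithm then acts as a rounded value iteration, and the averaging inequality (5) replaces the detailed analysis of the computation in ⁽²⁾.
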